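# The Capacity of Long Cascades of Diffusion-Based Permutation Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusing molecules overtake one another, so a receiver that records their order sees a random permutation of the transmitted sequence. Coding theorems for such channels do not give the value of the capacity. We determine it asymptotically for $k$ independent, identical channels in cascade, joined by relays that forward molecules in order of arrival without error and without decoding. Each hop is assumed to permute i.i.d. blocks with exponential tails, independently of the message, and to be able both to fix a letter and to swap two neighbors. This covers Brownian motion with drift, the trapdoor channel, and mutually excluding molecules that exchange places. It does not cover driftless Brownian motion. If one hop displaces a letter with variance $\sigma^2$ and the final receiver is a memoryless channel of rank $r\ge2$, the capacity is asymptotic to
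$$\frac{r-1}{6\sqrt2\,\pi\sigma}\,\frac{(\log k)^{3/2}}{\sqrt k}$$
nats per molecule. The main step shows that, for every input sequence, the output is within $O(\sqrt{\log k/k})$ nats per letter of the product of its marginals. As a byproduct, i.i.d. sources achieve only a fraction $O(1/\log k)$ of the capacity.

## I. Introduction

Molecular communication carries messages in molecules that travel through a fluid. One scheme, which needs no clock at the receiver, writes the message as a sequence of molecule types and reads the types in order of arrival. The noise in this scheme is disorder. Hsieh and Yeh [1] modeled it as a *permutation channel* induced by first passage times and placed it in the coding theory of $\bar d$-continuous channels [2]. They also studied cascades, which arise when short links are joined by simple relays.

Two questions remain. First, *what is the capacity?* As noted in [1], a direct calculation must sum over all permutations that take a given input to a given output. Second, *what can be said when the molecules do not move independently?* Dependence is unavoidable in a cascade, because the slot in which a relay re-emits a molecule is determined by the other molecules. It also arises in crowded media. Information might then survive in correlations that the mean concentration does not show.

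Earlier work addresses neighboring problems. Long cascades of memoryless channels are studied in [3]. Gohari, Mirmohseni and Nasiri-Kenari [4] singled out cascades of channels *with memory* as a problem raised by molecular communication. Eckford [5] and Rose and Mian [6] give bounds for independently moving molecules observed with a clock. Makur [7] and Tang and Polyanskiy [8] treat a uniform permutation of the whole block combined with strictly positive memoryless noise of rank $r$, for which $n$ letters carry about $\frac{r-1}2\log n$ nats. Han and Niles-Weed [9] prove approximate independence for such uniform permutations. Chen and Sakai [10] find the capacity of one large well-mixed store up to a constant factor. To our knowledge, even the order of the capacity was not known for a long cascade of local permutation channels, including trapdoor channels.

In this paper we answer both questions for long cascades of *regenerative* permutation channels, which permute i.i.d. blocks with exponential tails and satisfy a mild nondegeneracy condition. We obtain the capacity with its leading constant. The medium enters only through the variance of the displacement of one letter, and a memoryless receiver only through its rank. Correlations between molecules contribute nothing at leading order.

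The converse has two parts. The first shows that the output is nearly a product measure. It follows Yau's relative entropy method [11], made sharp for exclusion processes by Jara and Menezes [12]. Their estimate starts near a smooth profile bounded away from $0$ and $1$. A converse must instead allow every codeword, including those in which some letter is locally very rare. We handle this by revealing the letters one at a time, in the spirit of Morris's work on card shuffling [13]. The second part counts the distinguishable concentration profiles. It uses the covering bound of [14], the volume contraction idea of [15], and a discrete analogue of the Li–Yau inequality [16]. Achievability uses a spectral entropy bound of the kind familiar from intersymbol interference [17].

Section II fixes notation and quotes the results we need. Section III introduces regenerative permutations and their properties. Section IV describes the cascade, proves the capacity theorem and discusses it. Section V concludes, and the appendices prove four lemmas.

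## II. Preliminaries

### A. Notation

Logarithms are natural and alphabets are finite. We write $x_1^n=(x_1,\dots,x_n)$ and $\nabla w_i=w_{i+1}-w_i$. Relative entropy is denoted by $D(\cdot\|\cdot)$. For probability vectors,
$$\sum_a\big(\sqrt{p(a)}-\sqrt{q(a)}\big)^2\le D(p\|q)\le\sum_a\frac{(p(a)-q(a))^2}{q(a)}.\tag{1}$$
If $\mu$ has marginals $p_1,\dots,p_n$, then
$$D\Big(\mu\,\Big\|\bigotimes_j q_j\Big)=D\Big(\mu\,\Big\|\bigotimes_jp_j\Big)+\sum_jD(p_j\|q_j).\tag{2}$$

The number of hops $k$ is always large. The constants in $\lesssim$ and $O(\cdot)$, and positive constants $c$, depend only on the law of one hop and on the receiver. A bound written $O_k(\cdot)$ may also depend on $k$, but never on the block length $n$ or on the input.

### B. Channels and Capacities

A channel assigns a law on $B^{\mathbb Z}$ to each $x\in A^{\mathbb Z}$. It is *stationary* if it commutes with the shift. It is *ergodic* if every stationary ergodic source yields an ergodic input–output pair. It is *$\bar d$-continuous* if, whenever two inputs agree on $[1,n]$, their outputs can be coupled to differ in $o(n)$ positions of $[1,n]$ on average, uniformly over the inputs.

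The *block coding capacity* is the supremum of the rates of block codes whose maximal error probability tends to zero, whatever the input is outside the block. The *information rate* of a source is $\lim_n n^{-1}I(X_1^n;Y_1^n)$.

**Theorem 1 (Gray and Ornstein).** *For a stationary, ergodic, $\bar d$-continuous channel, the block coding capacity equals the supremum of the information rate. The supremum is the same over stationary sources and over block stationary sources.*

*Proof:* See [2]. ∎

### C. Three Classical Results

**Theorem 2.**

*a) (Kendall) Consider an aperiodic renewal process with integer increments $L$ of finite mean. Let $u_m$ be the probability of a renewal at $m$ given one at $0$. Then $u_m\to1/EL$ exponentially fast if and only if $L$ has an exponential moment.*

*b) (Davydov) If $U$ and $U'$ are measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$, then $|\mathrm{Cov}(U,U')|\le12\,\alpha^{1/2}\|U\|_4\|U'\|_4$.*

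*c) (Horn) The singular values $\lambda_1\ge\lambda_2\ge\cdots$ of square matrices satisfy $\prod_{i\le m}\lambda_i(KK')\le\prod_{i\le m}\lambda_i(K)\lambda_i(K')$ for all $m$.*

*Proof:* See [18, Theorem 15.1.1], [19] and [20]. ∎

## III. Regenerative Permutation Channels

### A. Regenerative Permutations

A *block* is a length $L\ge1$ together with a permutation $\beta$ of $\{1,\dots,L\}$. Its *size* is $S=L+\sum_i|\beta(i)-i|$. The following is a stationary version of the construction of Pitman and Tang [21], with two added conditions.

**Definition 1 (Regenerative Permutation).** Fix a law on blocks such that

- **(R1)** $Ee^{cS}<\infty$ for some $c>0$;
- **(R2)** the block of length one and the transposition of length two both have positive probability.

Tile $\mathbb Z$ by the stationary renewal process of i.i.d. blocks, and let $\tau$ permute each tile as its block prescribes. We call $\tau$ *regenerative*. Its permutation channel maps $x$ to $(x_{\tau(j)})_{j\in\mathbb Z}$, with $\tau$ independent of $x$.

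A prescribed run of blocks occurs at a prescribed place with probability $1/EL$ times the product of the block probabilities. Hence the displacement $\xi=\tau(0)$ has mean zero, an exponential moment, and variance
$$\sigma^2=\frac{E\sum_i(\beta(i)-i)^2}{EL}.$$
By (R2), $\xi$ takes each of the values $0,1,-1$ with positive probability. Therefore $\varphi(\theta)=Ee^{\mathrm i\theta\xi}$ satisfies $|\varphi(\theta)|^2\le1-c\theta^2$ on $[-\pi,\pi]$. Put
$$(Ph)_j=Eh_{j+\xi},\qquad (P^*h)_j=Eh_{j-\xi}=Eh_{\tau^{-1}(j)}.$$

Given an input $x$ and independent copies $\tau_1,\tau_2,\dots$ of $\tau$, define
$$\eta^0=x,\qquad \eta^t_j=\eta^{t-1}_{\tau_t(j)},\qquad p^t_j(a)=\Pr(\eta^t_j=a).$$
Then $p^t=P^tp^0$. The letter $\eta^t_j$ comes from a position distributed as $j+\xi^{(t)}$, where $\xi^{(t)}$ is a sum of $t$ independent copies of $\xi$. In particular,
$$E\,\#\{j\in[1,n]:\eta^t_j\text{ comes from outside }[1,n]\}\le E|\xi^{(t)}|\le\sigma\sqrt t.\tag{3}$$

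### B. Properties of Regenerative Permutations

Let $U$ and $U'$ be functions of the blocks containing $i$ and $j$, respectively, including the positions of these blocks. Then
$$|\mathrm{Cov}(U,U')|\lesssim e^{-c|i-j|}\|U\|_4\|U'\|_4.\tag{4}$$
Indeed, for $i<j$, the block containing $i$ ends before $(i+j)/2$ except with exponentially small probability. Given such a block, Theorem 2.a) shows that the law of the block containing $j$ is exponentially close in total variation to its stationary law. Theorem 2.b) then gives (4).

For any bounded sequence $w$ we have $|w_{i\pm\xi}-w_i|\le\sum_m|\nabla w_{i+m}|\mathbf 1\{|\xi|\ge|m|\}$. The Minkowski and Cauchy–Schwarz inequalities give
$$\|w_{i\pm\xi}-w_i\|_4^2\lesssim\sum_me^{-c|m|}(\nabla w_{i+m})^2.\tag{5}$$

The next four lemmas are proved in the appendices.

**Lemma 1 (Smoothing).** *Let $h:\mathbb Z\to[0,1]$, $k/\log k\le t\le k$, and $\rho=P^th+1/k$. For all $j$,*
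$$\Big|\log\frac{\rho_{j+1}}{\rho_j}\Big|\lesssim\sqrt{\frac{\log k}t},\qquad \log\frac{\rho_{j+1}\rho_{j-1}}{\rho_j^2}\ge-O(1/t).$$

**Lemma 2 (Variance).** *For all $x$, $t$, $a$ and every finitely supported $w$,*
$$\mathrm{Var}\Big(\sum_jw_j\mathbf 1\{\eta^t_j=a\}\Big)\lesssim\sum_jw_j^2\sum_me^{-c|m|}p^t_{j+m}(a).$$

**Lemma 3 (Pair Correlations).** *Uniformly in $x$, $a$, $b$, $m\ne0$ and $1\le t\le k$,*
$$\sum_{j=1}^n\big|\Pr(\eta^t_j=a,\eta^t_{j+m}=b)-p^t_j(a)p^t_{j+m}(b)\big|\lesssim\frac n{\sqrt t}+O_k(1).$$

**Lemma 4 (Cumulants).** *Give each block, at each position inside $[1,n]$, a real weight of absolute value at most $gS$. Let $Z$ be the total weight of the blocks of $\tau$ inside $[1,n]$. For small enough $g$,*
$$\log Ee^Z=EZ+\tfrac12\mathrm{Var}\,Z+O(g^3n).$$

## IV. Cascades in Diffusion-Based Molecular Communication

Section IV.A describes the systems covered, and Section IV.B gives the channel model. The capacity theorem is proved in Section IV.C and discussed in Section IV.D.

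### A. General Descriptions

*1) Transmitter and relays:* The transmitter releases a sequence of molecules with types in $A$. Each relay stores the arriving molecules and releases them in order of arrival, on a fresh schedule of the same kind. We count channel uses in molecules and ignore latency.

*2) Communication media:* The following three media give regenerative permutations.

**First passage times.** As in [1], let the inter-transmission times $T_i\ge t_0>0$ be i.i.d., possibly constant. Let the first passage times $D_i$ be i.i.d. and independent of the $T_i$ and of the message. Assume that they have a positive density on $(0,\infty)$ and an exponential moment. Brownian motion with positive drift has these properties.

End a block after molecule $i$ if all molecules $j\le i$ arrive before molecule $i+1$ is released. This event has probability at least $\prod_{j\ge1}\Pr(D<jt_0)>0$. The end of the next block is a stopping time for the later pairs $(D_j,T_j)$, so the blocks are i.i.d. The events $\{D_1<T_1\}$ and $\{T_1+D_2<D_1<T_1+T_2\}$ give (R2).

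For (R1), note that $L$ is at most the first $m\ge1$ such that $D_j<(m+1-j)t_0$ for all $1\le j\le m$. Such $m$ form a renewal process with $u_m=\prod_{j=1}^m\Pr(D<jt_0)$, which converges exponentially fast to a positive limit. By Theorem 2.a), $L$ has an exponential moment. Molecule $i$ is overtaken at most $D_i/t_0$ times, so $S\le L+2\sum_{i\le L}D_i/t_0$. Finally,
$$\Pr\Big(\sum_{i\le L}D_i>y\Big)\le\Pr(L>\delta y)+\Pr\Big(\sum_{i\le\delta y}D_i>y\Big),$$
which is exponentially small in $y$ when $\delta$ is small.

**Crowded media.** Suppose each site of a fluid column holds one molecule, and each pair of neighbors exchanges places at rate one. This is the stirring process, also called the multi-type symmetric exclusion process. Let one hop be one unit of time, so that no relays are involved. Edges with no exchange separate i.i.d. blocks of geometric length, and $S$ is at most $L$ plus twice the number of exchanges. Thus (R1) and (R2) hold, and $\sigma^2=2$.

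**The trapdoor channel.** In Blackwell's trapdoor, or chemical, channel (see [10]), one molecule is stored. When a new one enters, one of the two leaves, each with probability $1/2$. Up to a delay of one step, the channel cyclically shifts i.i.d. blocks with $\Pr(L=m)=2^{-m}$. Again (R1) and (R2) hold, and $\sigma^2=E[L(L-1)]/EL=2$.

*3) Receiver:* The final receiver reads a molecule of type $a$ as $b\in B$ with probability $V(b|a)$, independently for different molecules.

### B. Channel Model and $\bar d$-Continuity

**Definition 2 (The $k$-Hop Channel).** The $k$-hop channel maps $x$ to $\eta^k$ and passes $\eta^k$ through the memoryless channel $V$. Its output is $Y$, and its block coding capacity is $C_k$.

This channel is stationary. Using the same permutations and receiver noise for two inputs, (3) shows that it is $\bar d$-continuous. The input–output pair is a stationary function of the source and of an independent mixing process, namely the $k$ aperiodic tilings and the receiver noise. The channel is therefore ergodic, and Theorem 1 applies.

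### C. Channel Capacity

**Theorem 3 (Capacity of a Long Cascade).** *Fix a regenerative permutation with displacement variance $\sigma^2$ and a memoryless receiver whose matrix $V$ has rank $r\ge2$. The following hold as $k\to\infty$.*

*a) The capacity is*
$$C_k=\frac{r-1}{6\sqrt2\,\pi\sigma}\,\frac{(\log k)^{3/2}}{\sqrt k}\left(1+O\Big(\frac{\log\log k}{\log k}\Big)\right).$$

*b) For every input $x$ and every $n$, the law $\mu_k$ of $(\eta^k_1,\dots,\eta^k_n)$ satisfies*
$$D\Big(\mu_k\,\Big\|\bigotimes_{j=1}^np^k_j\Big)\lesssim n\sqrt{\frac{\log k}k}+O_k(1).$$

The proof has six steps.

- **(i)** One hop dissipates divergence from a product measure and creates very little.
- **(ii)** The dissipation controls the divergence.
- **(iii)** Iterating these two estimates proves b).
- **(iv)** One hop contracts concentration profiles, also in the norm set by the counting noise.
- **(v)** Counting profiles gives the upper bound in a).
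- **(vi)** Modulating the composition of cells gives the lower bound.

*Proof:* Put $g=\gamma\sqrt{\log k/k}$, where $\gamma\ge1$ is a constant fixed in (iii). Fix $x$ and $n$, and set
$$q^t_j(a)=\frac{p^t_j(a)+1/k}{1+|A|/k}.$$
Then $q^{t+1}=Pq^t$. By Lemma 1, if $\gamma$ is large enough,
$$\big|\log q^t_{j+1}(a)-\log q^t_j(a)\big|\le g\qquad(k/2\le t\le k).\tag{6}$$
The constants in (i) and (ii) do not depend on $\gamma$, provided $k$ is large in terms of $\gamma$.

Let $\mu_t$ be the law of $\eta^t$ on $[1,n]$, let $\nu_t=\bigotimes_{j=1}^nq^t_j$, and let $H_t=D(\mu_t\|\nu_t)$. In (i) and (ii) we fix $t$ with $k/2\le t<k$ and write $\eta,q$ for $\eta^t,q^t$. For $1\le j<n$ define
$$\Delta_j=E\log\frac{\mu_t\big(\eta_j,\eta_{j+1}\,\big|\,\eta_1^{j-1},\{\eta_j,\eta_{j+1}\}\big)}{\nu_t\big(\eta_j,\eta_{j+1}\,\big|\,\{\eta_j,\eta_{j+1}\}\big)},$$
where the braces denote the unordered pair. We repeatedly use the following fact. Since $\nu_t$ is a product, conditioning on more information about the other letters can only increase a conditional divergence from $\nu_t$. The increase is a conditional mutual information.

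**(i):** We claim that
$$H_{t+1}\le H_t-c\sum_j\Delta_j+O(g^3n)+O_k(1).\tag{7}$$

Let $W$ be the channel on $A^n$ that applies those blocks of $\tau=\tau_{t+1}$ which lie inside $[1,n]$, and fixes the other positions. Its output differs from $\eta^{t+1}$ only in the blocks containing $1$ and $n$. These have expected length $O(1)$, so the entropies of the two words differ by $O(1)$. Since $|\log q^{t+1}_j(a)|\lesssim\log k$, we obtain
$$H_{t+1}=D(\mu_tW\|\nu_tW)+E_{\mu_tW}\log\frac{\nu_tW}{\nu_{t+1}}+O_k(1).\tag{8}$$

*The first term.* Fix a parity. Call a pair $\{j,j+1\}\subset[1,n]$, with $j$ of that parity, *free* if it consists of two blocks of length one or of one transposition block. Condition on which pairs are free and on all other blocks. The free pairs are then transposed independently, with a fixed probability in $(0,1)$.

Each such choice is a mixture of a fair coin and a deterministic choice. Hence $W$ is a mixture of channels $W_\omega$ of the following form: put the pairs indexed by a set $J_\omega$ in uniformly random order, then apply a fixed permutation. Moreover, $\Pr(j\in J_\omega)\ge c$ for each $j$ of the chosen parity.

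The channel $W_\omega$ forgets the order within these pairs. By data processing, it reduces the divergence by at least the conditional divergence of these orders given everything else. Expand this quantity by the chain rule from left to right. The conditioning in the term for $j$ determines $\eta_1^{j-1}$ and the unordered pair, so that term is at least $\Delta_j$. Joint convexity of $D$, and averaging over the two parities, give
$$D(\mu_tW\|\nu_tW)\le H_t-c\sum_j\Delta_j.$$

*The second term.* Let $z_j(a)=\log\big(q_{\tau(j)}(a)/q_j(a)\big)$, so that $|z_j(a)|\le g|\tau(j)-j|$. For $y\in A^n$, let $Z$ be the sum of $z_j(y_j)$ over the blocks inside $[1,n]$. Then
$$(\nu_tW)(y)=\nu_t(y)\,Ee^Z,\qquad\nu_{t+1}(y)=\nu_t(y)\prod_{j=1}^nEe^{z_j(y_j)}.$$
By (4), replacing $Z$ with $\sum_{j=1}^nz_j(y_j)$ changes its mean and variance by $O(1)$. Apply Lemma 4 to $Ee^Z$, and use $\log Ee^{z_j}=Ez_j+\frac12\mathrm{Var}\,z_j+O(g^3)$. The means and the diagonal terms cancel, leaving
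$$\log\frac{\nu_tW}{\nu_{t+1}}(y)=\frac12\sum_{j\ne j'}\mathrm{Cov}_\tau\big(z_j(y_j),z_{j'}(y_{j'})\big)+O(g^3n)+O(1).$$

By (4), each covariance is $O(g^2e^{-c|j-j'|})$. Changing one letter of $y$ therefore changes the sum by $O(1)$. So we may average over $\mu_{t+1}$ instead of $\mu_tW$, at a cost $O(1)$.

Next replace the joint law of $(y_j,y_{j'})$ by $q_j\otimes q_{j'}$. By Lemma 3 and $|p^{t+1}_j(a)-q_j(a)|\lesssim g$, this costs $O(g^3n)+O_k(1)$. What remains is
$$\frac12\sum_{j\ne j'}\mathrm{Cov}_\tau(\bar z_j,\bar z_{j'}),\qquad\bar z_j=\sum_aq_j(a)z_j(a).$$
Since $\sum_aq_j(a)e^{z_j(a)}=1$, Jensen's inequality and Hoeffding's lemma give $|\bar z_j|\le g^2(\tau(j)-j)^2/2$. By (4), the remaining sum is $O(g^4n)$. This proves (7).

**(ii):** We claim that
$$H_t\lesssim g^{-2}\sum_j\Delta_j+gn+O_k(1).\tag{9}$$

We first prove a deterministic inequality. Let $\Phi(s)=s\log s-s+1$. For $v_0,\dots,v_{\ell-1}\ge0$, put $G=\ell\sum_j(\nabla v_j)^2$ and $m=\ell^{-1}\sum_jv_j^2$. Then
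$$\Phi(v_0^2)\lesssim G+(m-1)^2.\tag{10}$$
To see this, note that $|v_j-v_0|\le\sqrt{jG/\ell}$. If $v_0$ is below a large absolute constant, then
$$\Phi(v_0^2)\lesssim(v_0-1)^2\lesssim(v_0-\sqrt m)^2+(\sqrt m-1)^2\le G+(m-1)^2.$$
Otherwise $\Phi(v_0^2)\le2v_0^2\log v_0$, and we may assume $G\le v_0^2\log v_0$. Then $v_j\ge v_0/2$ for $j\le\ell/(4\log v_0)$. Hence $m\ge v_0^2/(16\log v_0)$, and $(m-1)^2\ge v_0^2\log v_0$. This proves (10).

Write $H_t=\sum_jd_j$, where $d_j$ is the conditional divergence of $\eta_j$ from $q_j$ given $\eta_1^{j-1}$. Fix $\ell\le1/g$ and $i\le n-\ell$. For $j\ge i$, define nonnegative random variables $v_j,w_j$ by
$$\mu_t(\eta_j=a\mid\eta_1^{i-1})=q_j(a)\,v_j(a)^2,$$
$$\mu_t(\eta_j=a,\eta_{j+1}=b\mid\eta_1^{i-1})=q_j(a)q_{j+1}(b)\,w_j(a,b)^2.$$
By (1) and the fact about conditioning,
$$E\sum_{a,b}q_j(a)q_{j+1}(b)\big(w_j(a,b)-1\big)^2\le d_j+d_{j+1},\tag{11}$$
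$$E\sum_{a,b}q_j(a)q_{j+1}(b)\big(w_j(a,b)-w_j(b,a)\big)^2\lesssim\Delta_j.\tag{12}$$
For (12), let $\bar w_j^2$ be the corresponding likelihood ratio of the unordered pair. Then $\Delta_j\ge E\sum q_j(a)q_{j+1}(b)(w_j-\bar w_j)^2$. The function $\bar w_j$ is symmetric, and by (6) the weights are symmetric up to a factor $e^{2g}$.

Now $v_j(a)=\|w_j(a,\cdot)\|_{L^2(q_{j+1})}$ and $v_{j+1}(a)=\|w_j(\cdot,a)\|_{L^2(q_j)}$. Put $\tilde v=\|w_j(\cdot,a)\|_{L^2(q_{j+1})}$. The triangle inequality gives
$$|v_j(a)-\tilde v|\le\|w_j(a,\cdot)-w_j(\cdot,a)\|_{L^2(q_{j+1})}.$$
By (6) and Cauchy–Schwarz,
$$\begin{aligned}|\tilde v^2-v_{j+1}(a)^2|&=\Big|\sum_b\nabla q_j(b)\big(w_j(b,a)^2-v_{j+1}(a)^2\big)\Big|\\&\lesssim g\,v_{j+1}(a)\,\|w_j(\cdot,a)-v_{j+1}(a)\|_{L^2(q_j)}.\end{aligned}$$
The last norm is at most $2\|w_j(\cdot,a)-1\|_{L^2(q_j)}$. Hence $|\tilde v-v_{j+1}(a)|\lesssim g\|w_j(\cdot,a)-1\|_{L^2(q_j)}$. For $i\le j<i+\ell$ the weights $q_i(a)$, $q_j(a)$ and $q_{j+1}(a)$ are comparable, so (11) and (12) give
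$$E\sum_aq_i(a)\big(\nabla v_j(a)\big)^2\lesssim\Delta_j+g^2(d_j+d_{j+1}).\tag{13}$$

The average $m_a=\ell^{-1}\sum_{j=i}^{i+\ell-1}v_j(a)^2$ is a conditional expectation of
$$\frac1\ell\sum_{j=i}^{i+\ell-1}\frac{\mathbf 1\{\eta_j=a\}}{q_j(a)}.$$
By Lemma 2 and (6), this variable has variance $O(1/(\ell q_i(a)))$. Its mean is $1+O(1/(kq_i(a)))$. As $q_i(a)\gtrsim1/k$, we get
$$q_i(a)\,E(m_a-1)^2\lesssim1/\ell.\tag{14}$$

We have $d_i=E\sum_aq_i(a)\Phi(v_i(a)^2)$. Apply (10), (13) and (14), and sum over $i$. The last $\ell$ indices contribute $O_k(1)$. Thus
$$H_t\le M\Big(\ell^2\sum_j\Delta_j+\ell^2g^2H_t+\frac n\ell\Big)+O_k(1),$$
with $M\ge1$ independent of $\ell$. Choosing $\ell=\lfloor1/(g\sqrt{2M})\rfloor$ proves (9).

**(iii):** By (7) and (9), there is $c_1>0$, independent of $\gamma$, such that
$$H_{t+1}\le(1-c_1g^2)H_t+O(g^3n)+O_k(1)\qquad(k/2\le t<k).$$
Fix $\gamma$ so that (6) holds and $c_1\gamma^2\ge3$. Then $(1-c_1g^2)^{\lfloor k/2\rfloor}\le1/k$. Starting from the trivial bound $H_{\lceil k/2\rceil}\lesssim n\log k$, we obtain $H_k\lesssim gn+O_k(1)$. By (2), this proves b).

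**(iv):** We now work with $n$-periodic sequences of vectors in $\mathbb R^B$, with $n$ large. Norms are Euclidean and taken over one period. Products, quotients and square roots are taken coordinatewise.

Let $\mathcal V\subset\mathbb R^B$ be the span of the differences of rows of $V$. It has dimension $r-1$. Let $\bar h$ be any periodic sequence with values in $[0,1]^B$, and set
$$\rho^t=P^t\bar h+\frac1k,\qquad\mathcal H_t=\Big\{f:\sqrt{\rho^t_j}\,f_j\in\mathcal V\text{ for all }j\Big\},\qquad K_tf=\frac{P(\sqrt{\rho^t}f)}{\sqrt{\rho^{t+1}}}.$$
Then $K_t$ maps $\mathcal H_t$ to $\mathcal H_{t+1}$. We claim that every $K_t$ is a contraction and that, for $k/\log k\le t<k$,
$$\lambda_i(K_t)^2\le1+O(1/t)-\Big(1-\frac1{\log k}\Big)\sigma^2\min(\theta_i^2,k^{-1/2}),\tag{15}$$
where $\theta_i=\pi(i-i_0)_+/((r-1)n)$ and $i_0=O(\log^2k)$.

Consider one coordinate $b$. Write $\rho=\rho^t(b)$ and $h=f/\sqrt\rho$, and let $\xi'$ be an independent copy of $\xi$. Expanding the square shows that
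$$\|f\|^2-\|K_tf\|^2=\sum_j\frac{E\big[\rho_{j+\xi}\,\rho_{j+\xi'}\,(h_{j+\xi}-h_{j+\xi'})^2\big]}{2(P\rho)_j}.\tag{16}$$
In particular, $K_t$ is a contraction.

Now let $t\ge k/\log k$. Put $R=\lceil\log^2k\rceil$, $g_1=k^{-1/2}\log k$, and
$$\omega_m=\Pr(\xi-\xi'=m,\ |\xi|\le R,\ |\xi'|\le R).$$
By Lemma 1, $|\nabla\log\rho|\lesssim g_1$. So (16) is at least
$$(1-O(g_1R))\sum_m\frac{\omega_m}2\sum_j\sqrt{\rho_j\rho_{j+m}}\,(h_{j+m}-h_j)^2.$$
The inner sum equals
$$\sum_j(f_{j+m}-f_j)^2+\sum_jf_j^2\left(\sqrt{\frac{\rho_{j+m}}{\rho_j}}+\sqrt{\frac{\rho_{j-m}}{\rho_j}}-2\right).$$
The last bracket is at least $\frac12\log(\rho_{j+m}\rho_{j-m}/\rho_j^2)$. By the second bound of Lemma 1, this is at least $-O(m^2/t)$. Since $\sum_m\omega_mm^2\le2\sigma^2$, summing over $b$ gives
$$\|f\|^2-\|K_tf\|^2\ge(1-O(g_1R))\,\mathcal E(f)-O(1/t)\|f\|^2,\tag{17}$$
where $\mathcal E(f)=\frac12\sum_m\omega_m\sum_j|f_{j+m}-f_j|^2$.

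It remains to use the constraint $f_j\in\mathcal V/\sqrt{\rho^t_j}$, which we do by parallel transport. Let $\Pi_j$ be the orthogonal projection onto this subspace. Consecutive subspaces differ by a diagonal matrix $I+O(g_1)$, so $\|\Pi_{j+1}-\Pi_j\|\lesssim g_1$.

Choose an isometry $\Theta_1$ from $\mathbb R^{r-1}$ onto the first subspace. For $j<n$, let $\Theta_{j+1}$ be the isometric factor in the polar decomposition of $\Pi_{j+1}\Theta_j$. Then
$$\Theta_{j+1}^{\mathsf T}\Theta_j=(\Theta_j^{\mathsf T}\Pi_{j+1}\Theta_j)^{1/2}=I+O(g_1^2),\qquad\|\Theta_{j+1}-\Theta_j\|\lesssim g_1.$$
Summing the identity $\Theta_j^{\mathsf T}\nabla\Theta_i=\Theta_i^{\mathsf T}\nabla\Theta_i+(\Theta_j-\Theta_i)^{\mathsf T}\nabla\Theta_i$ over $i$ gives $\Theta_j^{\mathsf T}\Theta_{j+m}=I+O(g_1^2m^2)$ within $[1,n]$.

Write $f_j=\Theta_jF_j$, and suppose that $f$ vanishes within distance $2R$ of both ends of $[1,n]$. This imposes $O(R)$ linear conditions. For $|m|\le2R$,
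$$|f_{j+m}-f_j|\ge|F_{j+m}-F_j|-O(g_1^2R^2)|F_{j+m}|.$$
Using $(y-z)_+^2\ge(1-1/R)y^2-Rz^2$ for $y,z\ge0$, and $g_1^4R^5\lesssim1/k$, we get
$$\mathcal E(f)\ge(1-1/R)\,\mathcal E(F)-O(1/k)\|F\|^2.\tag{18}$$

The form $\mathcal E(F)$ is diagonal in the Fourier basis. Its eigenvalues are $\psi(\theta)=\sum_m\omega_m(1-\cos m\theta)$ for $\theta\in\frac{2\pi}n\mathbb Z\cap(-\pi,\pi]$, each with multiplicity $r-1$. For $|\theta|\le k^{-1/8}$ we have $\psi(\theta)\ge(1-O(1/R))\sigma^2\theta^2$. For all other $\theta$ we have $\psi(\theta)\ge\omega_1(1-\cos\theta)\gtrsim k^{-1/4}$. Now (17), (18) and the min–max principle give (15).

**(v):** Let $\ell=\lfloor1/g\rfloor$, let $n$ be a large multiple of $\ell$, and split $[1,n]$ into cells of length $\ell$. For a word $x\in A^n$, let $h^x_j=V(\cdot|x_j)$, extended periodically.

On each cell and for each $b$, take the larger of $1/k$ and the cell average of $h^x(b)$, and round it up to a power of $1/2$. Call the resulting piecewise constant sequence $\bar h$ the *class* of $x$. There are at most $\exp(O(gn\log\log k))$ classes.

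Fix a class, and define $\rho^t$ and $K_t$ as in (iv). Every word $x$ in the class satisfies
$$\big\|h^x/\sqrt{\rho^0}\big\|^2\le|B|n,\qquad\rho^k\lesssim P^kh^x+1/k.\tag{19}$$
The first bound holds because $(h^x)^2\le h^x$. For the second, note that $\bar h_j\le2\ell^{-1}\sum_{|m|<\ell}h^x_{j+m}+2/k$. Apply $P^k$ to this inequality and use Lemma 1.

Let $K=K_{k-1}\cdots K_0$, and fix a word $x^\circ$ in the class. The vectors
$$\frac{P^k(h^x-h^{x^\circ})}{\sqrt{\rho^k}}=K\,\frac{h^x-h^{x^\circ}}{\sqrt{\rho^0}}$$
lie in an ellipsoid with semi-axes $\alpha\lambda_i(K)$, where $\alpha=2\sqrt{|B|n}$. Let $m$ be the number of $i$ with $\lambda_i(K)>\sqrt g$. Choose a maximal set of words in the class whose projections onto the first $m$ axes are $\alpha\sqrt g$-separated. Comparing volumes shows that this set has at most $\prod_{i\le m}(3\lambda_i(K)/\sqrt g)$ elements.

The vector of any word $x$ in the class is within $3\alpha\sqrt g$ of the vector of some chosen word $\hat x$. By (19),
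$$\sum_{j,b}\frac{\big((P^kh^x)_j(b)-(P^kh^{\hat x})_j(b)\big)^2}{(P^kh^{\hat x})_j(b)+1/k}\lesssim gn.\tag{20}$$

Apply Theorem 2.c) and (15), and note that $\sum_{k/\log k\le t<k}1/t\lesssim\log\log k$. The logarithm of the number of chosen words is at most
$$\sum_i\Big(\Lambda-\tfrac12k'\sigma^2\min(\theta_i^2,k^{-1/2})\Big)_+,$$
where $\Lambda=\frac14\log k+O(\log\log k)$ and $k'=k(1-O(1/\log k))$. After division by $n$, this sum converges as $n\to\infty$ to
$$\frac{r-1}\pi\int_0^\infty\big(\Lambda-\tfrac12k'\sigma^2\theta^2\big)_+d\theta=\frac{(r-1)(2\Lambda)^{3/2}}{3\pi\sigma\sqrt{k'}}.\tag{21}$$

Let $\mathcal N$ collect the chosen words of all classes. For $\hat x\in\mathcal N$, let $Q_{\hat x}$ be the product measure with marginals $\big((P^kh^{\hat x})_j+1/k\big)/(1+|B|/k)$. Let $Q$ be the uniform mixture of the $Q_{\hat x}$.

Take any doubly infinite input. Let $x$ be its restriction to $[1,n]$, and let $\mu$ be the law of $Y_1^n$. By b) and data processing, the divergence of $\mu$ from the product of its marginals is $O(gn)+O_k(1)$. By (3), these marginals differ from $P^kh^x$ by $O_k(1)$ in total $\ell^1$ norm. Hence (1), (2) and (20) give $D(\mu\|Q_{\hat x})\lesssim gn+O_k(1)$. For every source, therefore,
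$$I(X_1^n;Y_1^n)\le\sup_\mu D(\mu\|Q)\le\log|\mathcal N|+O(gn)+O_k(1).$$
By Theorem 1, $C_k$ is at most (21) plus $O(g\log\log k)$. This is the upper bound in a).

**(vi):** Choose letters $a_0,\dots,a_{r-1}$ whose rows in $V$ are linearly independent. There are functions $\chi_i:B\to\mathbb R$ with $\sum_bV(b|a_{i'})\chi_i(b)=\mathbf 1\{i=i'\}$.

Split $\mathbb Z$ into cells of length $\ell=\lceil\pi\sigma\sqrt{2k/\log k}\rceil$. For each cell $s$ and each $1\le i<r$, draw $U_{s,i}$ independently and uniformly from $[0,1/r]$. Given $U$, fill cell $s$ with independent letters, equal to $a_i$ with probability $U_{s,i}$ and to $a_0$ otherwise. This source is block stationary.

Let $[1,n]$ consist of $N$ cells, with $N$ odd. For $|m|<N/2$, put $\theta=2\pi m/n$ and $w_j=n^{-1/2}e^{-\mathrm i\theta j}$ on $[1,n]$. Consider the statistic
$$\sum_{j=1}^nw_j\,\chi_i(Y_j).$$
Given $U$, its variance is $O(1)$. Indeed, the receiver noise contributes $O(\|w\|^2)$. The permutations contribute $O(\|w\|^2)$ by Lemma 2. The random letters contribute at most $\|(P^*)^kw\|^2\le1$.

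By (3), the conditional mean of the statistic is
$$\varphi(\theta)^k\Big(\ell^{-1/2}\sum_{j=1}^\ell e^{-\mathrm i\theta j}\Big)\widehat U_{m,i}+O_k(n^{-1/2}),$$
where $\widehat U_{\cdot,i}$ is the unitary Fourier transform of the $N$ variables $U_{s,i}$ in the window. Since $|\theta|\le\pi/\ell$, the middle factor has squared modulus at least $4\ell/\pi^2$. For large $n$, we can thus estimate $\widehat U_{m,i}$ from $Y_1^n$ with mean square error $O(\ell^{-1}|\varphi(\theta)|^{-2k})$.

The coefficients with $m=0$, together with $\sqrt2$ times the real and imaginary parts of those with $m>0$, are orthonormal coordinates for the vector of all $U_{s,i}$ in the window. That vector has differential entropy $-(r-1)N\log r$, and it is conditionally independent of $Y_1^n$ given $X_1^n$. Bound the conditional entropy of each coordinate by that of a Gaussian with the same mean square error. This gives
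$$I(X_1^n;Y_1^n)\ge(r-1)\sum_{|m|<N/2}\Big(\tfrac12\log\ell+k\log|\varphi(2\pi m/n)|-O(1)\Big).$$
For $|\theta|\le\pi/\ell$ we have $k\log|\varphi(\theta)|=-\frac12k\sigma^2\theta^2+O(1)$. Letting $n\to\infty$ and using Theorem 1,
$$C_k\ge\frac{r-1}\ell\Big(\frac12\log\ell-\frac{\pi^2\sigma^2k}{6\ell^2}-O(1)\Big)=\frac{r-1}\ell\Big(\frac16\log k-O(\log\log k)\Big).$$
This is the lower bound in a). ∎

### D. Remarks on Theorem 3

- **Byproducts.** Two consequences are worth recording.

  **Theorem 4 (Trapdoor Cascades and Crowded Media).** *Let $|A|\ge2$ and let the receiver be noiseless. A cascade of $k$ trapdoor channels and the stirring process run for time $k$ both have capacity*
  $$(1+o(1))\,\frac{|A|-1}{12\pi}\,\frac{(\log k)^{3/2}}{\sqrt k}.$$

  *Proof:* Take $r=|A|$ and $\sigma^2=2$ in Theorem 3.a). ∎

  **Theorem 5 (Memoryless Sources).** *In the setting of Theorem 3, every i.i.d. source has information rate $O(C_k/\log k)$, uniformly over its letter distribution.*

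  *Proof:* Let $q$ be the letter distribution, restricted to its support. As a function of the random input, $p^k_j(a)$ has mean $q(a)$. Its variance is at most $q(a)\int_{-\pi}^\pi|\varphi(\theta)|^{2k}d\theta\lesssim q(a)/\sqrt k$. By (1), $ED(p^k_j\|q)\lesssim k^{-1/2}$. By (2) and Theorem 3.b),
  $$I(X_1^n;Y_1^n)\le ED(\mu_k\|q^{\otimes n})\lesssim n\sqrt{\log k/k}+O_k(1).$$
  Compare this with Theorem 3.a). ∎

  Estimating the capacity from the sample mutual information of an i.i.d. source therefore underestimates it by an unbounded factor.

- **Why $(\log k)^{3/2}$?** A concentration wave of frequency $\theta$ is attenuated by about $e^{-k\sigma^2\theta^2/2}$. The number of waves per molecule that stay above the counting noise is of order $\sqrt{\log k/k}$. A typical one carries a number of nats of order $\log k$.

- **Why a weighted norm?** Where a molecule type is rare, its counting noise is small, and the receiver can measure its concentration very precisely. An unweighted count of profiles does not exclude a gain from such regions. Step (iv) does, because the second bound of Lemma 1 limits the effect of the weights to $O(\log\log k)$ nats per wave.

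- **Why use mean concentrations?** Many molecular channel models pass the input through a linear filter and then add independent counting noise (see [4]). Theorem 3.b) justifies this approximation in relative entropy for the cascades studied here, for every codeword. Its error per letter is $O(C_k/\log k)$.

- **What is not covered?** Driftless Brownian motion violates (R1). Type-dependent first passage times make the permutation depend on the message. Relays that decode or misread molecules, and receivers with memory, also fall outside Definition 2. The theorem is asymptotic, with a slowly vanishing relative error, and does not give $C_k$ for a fixed $k$.

## V. Conclusions

We have determined the leading term of the capacity of a long cascade of regenerative permutation channels followed by a memoryless receiver. The same formula holds for first passage times with drift, for trapdoor channels and for molecules that exclude one another. It depends only on the displacement variance and the rank of the receiver. The reason is that repeated local disorder makes the output letters nearly independent for every input, so that at leading order only the concentration profile carries information.

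## Appendix A: Smoothing

*Proof of Lemma 1:* The law of $\xi$ is a mixture in which a fair $\{0,1\}$ variable has some weight $\kappa>0$. Let $N\sim\mathrm{Bin}(t,\kappa)$ count the steps drawn from this component, and let $Z$ be the sum of the other steps. With $b_N(m)=\binom Nm2^{-N}$,
$$\rho_{j+d}=\frac1k+E\sum_mb_N(m-d)\,h_{j+Z+m},\qquad d\in\{-1,0,1\}.$$

Let $G_d$ be the same expression restricted to $N\ge\kappa t/2$ and $|m-N/2|\le2\sqrt{N\log k}$. By Hoeffding's inequality, the omitted part is $O(k^{-3})$. Hence $\rho_{j+d}=G_d(1+O(k^{-2}))$. On the retained range,
$$\frac{b_N(m\pm1)}{b_N(m)}=1+O\Big(\sqrt{\frac{\log k}t}\Big),$$
$$\frac{b_N(m+1)b_N(m-1)}{b_N(m)^2}=\frac{m(N-m)}{(m+1)(N-m+1)}\ge1-O(1/t).$$
The first estimate gives $G_1/G_0=1+O(\sqrt{\log k/t})$. The second, with Cauchy–Schwarz, gives $G_1G_{-1}\ge(1-O(1/t))G_0^2$. ∎

## Appendix B: Variance

*Proof of Lemma 2:* Write $p^s$ for $p^s(a)$, and let $w^s=(P^*)^{t-s}w$. The sums
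$$M_s=\sum_jw^s_j\mathbf 1\{\eta^s_j=a\},\qquad0\le s\le t,$$
form a martingale with $M_0$ constant, because $M_s=\sum_iw^s_{\tau_s^{-1}(i)}\mathbf 1\{\eta^{s-1}_i=a\}$. Apply (4) and (5) to each increment, conditionally on $\eta^{s-1}$. This gives
$$\mathrm{Var}\,M_t\lesssim\sum_me^{-c|m|}\sum_{s=1}^t\sum_ip^{s-1}_i(\nabla w^s_{i+m})^2.$$

Since $\xi$ takes the values $0$ and $-1$ with positive probability,
$$\begin{aligned}\sum_ip^{s-1}_i(\nabla w^s_i)^2&\lesssim\sum_ip^{s-1}_i\,\mathrm{Var}(w^s_{i-\xi})\\&=\sum_jp^s_j(w^s_j)^2-\sum_ip^{s-1}_i(w^{s-1}_i)^2.\end{aligned}$$
The right side telescopes over $s$ to at most $\sum_jp^t_jw_j^2$. Applying this to each shift of $w$ proves the lemma. ∎

## Appendix C: Pair Correlations

*Proof of Lemma 3:* We first bound the probability that two letters are close, using Nash's argument [22]. Their signed distance is a Markov chain on $\mathbb Z\setminus\{0\}$, with kernel
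$$\Pi(m,m')=\Pr(\tau(m)-\tau(0)=m').$$
This kernel is doubly stochastic, because $\tau$ is a bijection.

By (R2) and Theorem 2.a), $\inf_mu_m>0$. Place a block of length one at $0$, and a block of length one or a transposition at $m$. This shows that $\Pi(m,m')\ge c$ whenever $m,m'\ne0$ and $|m-m'|\le1$.

Let $f\ge0$ with $\|f\|_1=1$, and let $G=\sum_m(f(m+\operatorname{sgn}m)-f(m))^2$. Then $\|f\|_2^4\le\|f\|_\infty^2\le2\|f\|_2\sqrt G$. Hence
$$\|f\|_2^2-\|\Pi f\|_2^2=\sum_m\mathrm{Var}_{\Pi(m,\cdot)}(f)\gtrsim G\gtrsim\|f\|_2^6.$$
Iteration gives $\|\Pi^s\|_{1\to2}\lesssim(s+1)^{-1/4}$. The same holds for the transpose, and therefore
$$\sup_{m,m'}\Pi^s(m,m')\lesssim(s+1)^{-1/2}.\tag{22}$$

Let $\Gamma^s(j,j')=\Pr(\eta^s_j=a,\eta^s_{j'}=b)-p^s_j(a)p^s_{j'}(b)$. Then $\Gamma^0=0$ and
$$\Gamma^{s+1}(j,j')=E\,\Gamma^s(\tau(j),\tau(j'))+\mathrm{Cov}\big(p^s_{\tau(j)}(a),p^s_{\tau(j')}(b)\big).$$
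By (4) and (5), the covariance is $O\big(e^{-c|j-j'|}(\epsilon^s_j+\epsilon^s_{j'})\big)$, where
$$\epsilon^s_j=\sum_{a',i}e^{-c|i|}\big(\nabla p^s_{j+i}(a')\big)^2.$$

Put $G_s=\sum_{a'}\sum_{j=1}^n(\nabla p^s_j(a'))^2$. For any shift $J$, we have $\sum_{j=1}^n\epsilon^s_{j+J}\lesssim G_s+|J|+1$. Let $(J_s,J_s')$ be the image of $(0,m)$ under $t-1-s$ independent copies of $\tau$. Unrolling the recursion and using stationarity and (22),
$$\begin{aligned}\sum_{j=1}^n|\Gamma^t(j,j+m)|&\lesssim\sum_{s<t}E\Big[e^{-c|J_s-J_s'|}\big(G_s+|J_s|+|J_s-J_s'|+1\big)\Big]\\&\lesssim\sum_{s<t}\frac{G_s}{\sqrt{t-s}}+O_k(1).\end{aligned}$$

Let $h^{a'}$ be $p^0(a')$ restricted to $[1,n]$. By (3), $G_s\lesssim\sum_{a'}\|\nabla P^sh^{a'}\|_2^2+O_k(1)$. Plancherel's theorem and $|\varphi(\theta)|^2\le1-c\theta^2$ now give
$$G_s\lesssim\frac n{s+1}+O_k(1),\qquad\sum_{s<t}G_s\lesssim n+O_k(1).$$
Use the first bound for $s\ge t/2$ and the second for $s<t/2$. ∎

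## Appendix D: Cumulants

*Proof of Lemma 4:* Let $\delta>0$ be a small constant, and let $\zeta$ be complex with $|\zeta|\le\delta/g$. For $i\ge1$, let $Z_i$ be the total weight of the blocks inside $[i,n]$. Put
$$F_i=E\big[e^{\zeta Z_i}\,\big|\,\text{a block starts at }i\big],$$
so that $F_i=1$ for $i>n$.

Let $w$ be the weight of the block starting at $i$, with $w=0$ if that block leaves $[1,n]$. Conditioning on this block gives
$$F_i=EF_{i+L}+\epsilon_i,\qquad\epsilon_i=E\big[(e^{\zeta w}-1)F_{i+L}\big].$$
Hence $F_i=1+\sum_{m\ge0}u_m\epsilon_{i+m}$. With $u_{-1}=0$,
$$F_i-F_{i+1}=\sum_{m\ge0}(u_m-u_{m-1})\epsilon_{i+m}.\tag{23}$$

We show by downward induction that $|F_i-F_{i+1}|\le\delta_1|F_{i+1}|$ for a small constant $\delta_1$. The hypothesis for the indices above $i$ gives $|F_j|\le(1-\delta_1)^{-(j-i)}|F_{i+1}|$ for $j>i$. By (R1),
$$|\epsilon_{i+m}|\le E\big[(e^{\delta S}-1)(1-\delta_1)^{-L-m}\big]\,|F_{i+1}|\lesssim\delta\,(1-\delta_1)^{-m}|F_{i+1}|.$$
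By Theorem 2.a), the coefficients in (23) decay exponentially. Thus $|F_i-F_{i+1}|\le M\delta|F_{i+1}|$, where $M$ does not depend on $\delta$ or $\delta_1$ once both are small. Taking $\delta_1=M\delta$ closes the induction. In particular, no $F_i$ vanishes.

Let $J\ge1$ be the first position at which a block starts. Then $Ee^{\zeta Z}=EF_J$, and $|F_J/F_1-1|\le(1-\delta_1)^{-J}-1$. Since $J$ has an exponential moment, $|EF_J/F_1-1|\le1/2$ for small $\delta$. Therefore
$$\log Ee^{\zeta Z}=\log\frac{EF_J}{F_1}+\sum_{i=1}^n\log\frac{F_i}{F_{i+1}}$$
is analytic and $O(n)$ on the disc $|\zeta|\le\delta/g$. By Cauchy's estimate, its $m$th Taylor coefficient is $O(n(g/\delta)^m)$. For $g\le\delta/2$, summing over $m\ge3$ at $\zeta=1$ proves the lemma. ∎

## References

[1] Y.-P. Hsieh and P.-C. Yeh, "Mathematical foundations for information theory in diffusion-based molecular communications," arXiv:1311.4431, 2013.

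[2] R. M. Gray and D. S. Ornstein, "Block coding for discrete stationary $\bar d$-continuous noisy channels," *IEEE Trans. Inf. Theory*, vol. 25, pp. 292–306, 1979.

[3] U. Niesen, C. Fragouli, and D. Tuninetti, "On the capacity of line networks," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[4] A. Gohari, M. Mirmohseni, and M. Nasiri-Kenari, "Information theory of molecular communication: Directions and challenges," arXiv:1612.03360, 2016.

[5] A. W. Eckford, "Nanoscale communication with Brownian motion," arXiv:cs/0703034, 2007.

[6] C. Rose and I. S. Mian, "Inscribed matter communication: Part I," arXiv:1606.05023, 2016.

[7] A. Makur, "Coding theorems for noisy permutation channels," arXiv:2007.07507, 2020.

[8] J. Tang and Y. Polyanskiy, "Capacity of noisy permutation channels," arXiv:2111.00559, 2021.

[9] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341, 2024.

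[10] J. Chen and Y. Sakai, "The asymptotic capacity of the grabbag channel with and without feedback," arXiv:2611.24700, 2026.

[11] H.-T. Yau, "Relative entropy and hydrodynamics of Ginzburg–Landau models," *Lett. Math. Phys.*, vol. 22, 1991.

[12] M. Jara and O. Menezes, "Non-equilibrium fluctuations of interacting particle systems," arXiv:1810.09526, 2018.

[13] B. Morris, "Improved mixing time bounds for the Thorp shuffle and $L$-reversal chain," *Ann. Probab.*, vol. 37, 2009.

[14] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, 1999.

[15] P. Constantin and C. Foias, "Global Lyapunov exponents, Kaplan–Yorke formulas and the dimension of the attractors for 2D Navier–Stokes equations," *Comm. Pure Appl. Math.*, vol. 38, 1985.

[16] P. Li and S.-T. Yau, "On the parabolic kernel of the Schrödinger operator," *Acta Math.*, vol. 156, 1986.

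[17] S. Shamai, L. H. Ozarow, and A. D. Wyner, "Information rates for a discrete-time Gaussian channel with intersymbol interference and stationary inputs," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[18] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*. Springer, 1993.

[19] Yu. A. Davydov, "Convergence of distributions generated by stationary stochastic processes," *Theory Probab. Appl.*, vol. 13, 1968.

[20] A. Horn, "On the singular values of a product of completely continuous operators," *Proc. Nat. Acad. Sci. USA*, vol. 36, 1950.

[21] J. Pitman and W. Tang, "Regenerative random permutations of integers," *Ann. Probab.*, vol. 47, 2019.

[22] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *Amer. J. Math.*, vol. 80, 1958.
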